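# Total Variation, Confidence Regions and Spurious Peaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether minimizing total variation in the multiresolution confidence region of Davies, Kovac and Meise creates features which the regression function does not have. The design is equispaced, the noise is Gaussian and white, and the threshold is $\sigma\sqrt{\tau\log n}$. Suppose that $\tau>2$ and that the region is based on all intervals. Then, with probability tending to one, no minimizer has more local extremes than the regression function. This holds uniformly over all functions with at most $(\log n)^{1/7}$ local extremes, with no condition on smoothness or on the size of the peaks. It fails if $\tau<2$, if of order $(\log n)^5$ extremes are allowed, or if only dyadic intervals are used. The analogous statement for the first derivative fails even with all intervals and $\tau>2$: for a fixed S-shaped function, with asymptotic probability at least $2/3$, every minimizer has a spurious point of inflection.

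## 1. Introduction

In many regression problems the object of interest is the number of peaks of a curve, or the number of its points of inflection. We consider data generated by

$$Y(t_i)=f(t_i)+\sigma Z(t_i),\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1}$$

with independent standard normal errors and $\sigma>0$. Davies, Kovac and Meise (2009) base inference on a polyhedron $\mathcal A_n$, consisting of the functions whose residuals have small sums on intervals, and they select a simplest member of it. If simplicity means few local extremes, the selected function has no more of them than $f$ whenever $f\in\mathcal A_n$. That optimization problem is not convex. If simplicity means small total variation, the problem is a linear programme, but the guarantee is lost.

In their Section 4.1 they report that the total variation minimizer usually, though not invariably, has the fewest extremes. They propose reading intervals of monotonicity from it, and intervals of convexity from the minimizer of the total variation of the derivative. We investigate whether these two procedures find the right number of intervals.

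The answers differ. With all intervals and a threshold $\sigma\sqrt{\tau\log n}$, $\tau>2$, the first procedure is asymptotically honest over all functions with at most $(\log n)^{1/7}$ local extremes: the probability that it overcounts tends to zero uniformly. This is (10), our main result. Under the same conditions the second procedure is inconsistent for a function made of one parabola and two constants; see (21).

Section 2 discusses earlier work and fixes the notation. Section 3 contains the positive results and their central argument. In Section 4 we show that they extend neither to the dyadic scheme nor to functions with many peaks. Section 5 deals with points of inflection. The remaining proofs are in the Appendix.

## 2. The confidence region $\mathcal A_n$

### 2.1 Total variation and shape

Least squares with a total variation penalty yields the derivative of a taut string (Mammen and van de Geer, 1997). The taut string minimizes the number of local extremes in its tube (Davies and Kovac, 2001; Dümbgen and Kovac, 2009, Theorem 3.2), and Davies and Kovac deduce consistency of that number for suitable tube widths. A tube restricts each partial sum of the residuals separately. The region $\mathcal A_n$ restricts all their differences, so distant peaks interact and the tube argument does not apply.

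Convex regularization under multiscale constraints has been analysed by Frick, Marnitz and Munk (2012), Grasmair, Li and Munk (2018) and del Álamo, Li and Munk (2021); see Haltmeier, Li and Munk (2022) for a survey. These results bound the error in a norm or a Bregman divergence, which leaves room for any number of small oscillations. For estimators which minimize the number of jumps, Li, Guo and Munk (2019, Theorem 3) show that asymptotically there are no fewer modes than in $f$. We know of no earlier upper bound on the number of extremes of the total variation minimizer in $\mathcal A_n$.

### 2.2 Definitions

We identify a function with the vector of its values at the design points and assume $n\ge2$. Intervals are intervals of integers. For $I=(a,b]\subset(0,n]$ put $v(I)=\sum_{i\in I}v_i$ and $\bar v(I)=v(I)/|I|$. For data $y$ and $\gamma>0$ let

$$\|v\|=\max_I\frac{|v(I)|}{\sqrt{|I|}},\qquad \mathcal A_n(\gamma)=\{g:\|y-g\|\le\gamma\}.\tag{2}$$

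Under (1) we write $\mathcal A_n=\mathcal A_n(\gamma_n)$, where $\gamma_n=\sigma\sqrt{\tau\log n}$. The default of Davies, Kovac and Meise is $\tau=3$. The maximum in (2) is over all intervals, except in Section 4.1.

With $\Delta^2g(i)=g_{i+1}-2g_i+g_{i-1}$, put

$$TV(g)=\sum_{i=1}^{n-1}|g_{i+1}-g_i|,\qquad TV_1(g)=\sum_{i=2}^{n-1}|\Delta^2g(i)|.$$

The number $\kappa(g)$ of local extremes is the number of sign changes of the first differences of $g$, zeros being discarded. The number $\iota(g)$ of points of inflection is defined in the same way from the second differences.

### 2.3 The size of the noise

By Shao (1995),

$$\|Z\|/\sqrt{2\log n}\to1\quad\text{in probability}.\tag{3}$$

Near given points the noise is much smaller. For a fixed interval $W$ the maximal inequality for partial sums gives

$$P\Big(\max_{I\subset W}|Z(I)|>2t\sqrt{|W|}\Big)\le2e^{-t^2/2}.\tag{4}$$

Let $\Lambda$ be a non-random set of $K$ integers and let $H\ge1$. Call $I=(a,b]$ *$H$-near* to $\Lambda$ if $a$ or $b$ is within $H|I|$ of $\Lambda$. For each $w=1,2,4,\dots$ there are $O(HK)$ intervals of length at most $3w$ such that every $H$-near interval with $w\le|I|<2w$ lies in one of them. Hence (4) shows that, for an absolute constant $C$ and $n\geq 3$, with probability at least $1-C/\log n$,

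$$|Z(I)|\le C\sqrt{|I|\log(HK\log n)}\quad\text{for all $H$-near }I.\tag{5}$$

## 3. Local extreme values

### 3.1 Bounds for a given data set

Let $y$ and $f$ be arbitrary vectors and put $K=\kappa(f)+2$. Choose

$$\Lambda=\{0=p_0<p_1<\dots<p_{K-1}=n\}$$

so that the differences $f_{x+1}-f_x$, $p_j<x<p_{j+1}$, are alternately all non-negative and all non-positive as $j$ increases. We call the intervals $[p_j,p_{j+1}]$ the increasing and decreasing *stretches* of $f$.

*For every $\rho\in(0,1)$ there is a constant $C_\rho$ with the following two properties. If*

$$\|y-f\|\le\rho\gamma,\tag{6}$$

*then every minimizer $g$ of $TV$ in $\mathcal A_n(\gamma)$ satisfies*

$$\kappa(g)\le C_\rho K\log(2n/K).\tag{7}$$

*If in addition*

$$\frac{|(y-f)(I)|}{\sqrt{|I|}}\le\frac{\gamma}{C_\rho(K^2\log K)^{3/2}}\quad\text{for all $I$ which are $C_\rho K^2$-near to }\Lambda,\tag{8}$$

*then every minimizer satisfies*

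$$\kappa(g)\le\kappa(f).\tag{9}$$

By (7), the linear programme comes within a logarithmic factor of the smallest value of $\kappa+2$ in the slightly smaller region $\mathcal A_n(\rho\gamma)$, whatever the data. The constant produced by the proof is large, and we do not offer it as a guide to practical sample sizes.

### 3.2 Honesty and consistency

*Under (1), for every $\tau>2$,*

$$\sup_{f:\ \kappa(f)\le(\log n)^{1/7}}P\big(\kappa(g)>\kappa(f)\text{ for some minimizer $g$ of $TV$ in }\mathcal A_n\big)\longrightarrow0.\tag{10}$$

To see this, fix $\rho\in(\sqrt{2/\tau},1)$. Condition (6) follows from (3). By (5) the left side of (8) is $O(\sqrt{\log\log n})$, while the right side is at least of order $(\log n)^{1/14}(\log\log n)^{-3/2}$. Both conditions therefore hold with probability tending to one uniformly in $f$, and (9) applies.

Conditions (6) and (8) become weaker as $\gamma$ grows. Thus (10) holds simultaneously for all thresholds $\gamma\ge\gamma_n$, including those which depend on the data.

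Now fix a function $f$ on $[0,1]$ which is continuous from at least one side at every point. Let $\kappa_0$ be the largest $k$ for which there are $u_0<\dots<u_{k+1}$ such that the differences $f(u_{j+1})-f(u_j)$ alternate in sign, with $\kappa_0=0$ for constant $f$. *If $\kappa_0<\infty$ and $\tau>2$, then*

$$P\big(\kappa(g)=\kappa_0\text{ for every minimizer $g$ of $TV$ in }\mathcal A_n\big)\longrightarrow1.\tag{11}$$

The upper bound is (10). The lower bound is the argument of Davies, Kovac and Meise (2009, Section 3.2). The means of $f$ over short fixed intervals adjoining the $u_j$ alternate, and for large $n$ so do those of any $g$ with $\|g-f\|\le2\gamma_n$. Jumps, cusps and flat extremes are all allowed.

The constant 2 cannot be lowered. If $\tau<2$ and $f=0$, then with probability tending to one any fixed subinterval of $[0,1]$ contains observations above $\gamma_n$ and below $-\gamma_n$. The minimum of $\kappa$ over $\mathcal A_n$ then tends to infinity in probability.

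### 3.3 The multipliers

A spurious peak of $g$ may be arbitrarily small. In the dual solution, however, it causes a swing from $+1$ to $-1$, which can be excluded by estimates.

Rescale so that $\gamma=1$, assume (6), and let $g$ be a minimizer. In this section and Section 6.1, constants $C$ depend only on $\rho$. Put

$$e=y-f,\qquad r=y-g,\qquad R(x)=r((0,x]),\qquad\Phi(x)=(f-g)((0,x]),$$

and extend $R$ and $\Phi$ to $\mathbb Z$ by their values at $0$ and $n$. We call $V$ *$c$-Hölder* if $|V(x)-V(x')|\le c\sqrt{|x-x'|}$. Then $R$ is 1-Hölder and $\Phi$ is 2-Hölder.

The Kuhn–Tucker conditions provide numbers $s_x\in[-1,1]$, equal to the sign of $g_{x+1}-g_x$ when this difference is non-zero, and equal to zero for $x\notin[1,n-1]$. The vector $z_i=s_{i-1}-s_i$ is a positive combination of vectors $\pm1_I$ for which $\pm r(I)=\sqrt{|I|}$.

We represent each term of this combination by an *arc* $\alpha$, with weight $\omega_\alpha>0$ and length $\ell_\alpha=|I|$. If $I=(a,b]$, the ends of the arc are $a$ and $b$. The end at which $R$ is larger is its *head* $\alpha^+$, and the other is its *tail* $\alpha^-$. Writing $V[\alpha]=V(\alpha^+)-V(\alpha^-)$, we have

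$$R[\alpha]=\sqrt{\ell_\alpha},\qquad\Phi[\alpha]\ge(1-\rho)\sqrt{\ell_\alpha},$$

and for every $V:\mathbb Z\to\mathbb R$,

$$\mu(V):=\sum_\alpha\omega_\alpha V[\alpha]=\sum_iz_i\big(V(i)-V(i-1)\big)=\sum_xV(x)\Delta^2s(x).\tag{12}$$

In particular $\Delta^2s(x)$ is the weight of the heads at $x$ minus that of the tails. The arcs form an optimal transport plan for the cost $\sqrt{|x-x'|}$. Such plans were studied by McCann (1999), although we need none of his results.

Let $D(x)$ be the distance from $x$ to $\Lambda$. The symbol $\sum_\Omega$ denotes summation over all pairs consisting of an arc and an end $x\in\Omega$ of that arc. Define

$$T(\Omega)=\sum_{i\in\Omega}|z_i|,\qquad S(\Omega)=\sum\nolimits_\Omega\omega\sqrt{D(x)\,(\ell\wedge D(x))},\qquad M=\sum_\alpha\omega_\alpha\ell_\alpha,$$

and put $T=T(\mathbb Z)$, $S=S(\mathbb Z)$. Thus $T$ is the total variation of $s$, and $T\le M$. Nested intervals of opposite signs can cancel in $z$, but the cancellation is limited:

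$$S\le CT,\tag{13}$$

$$M\le C(K\log K)\,T.\tag{14}$$

We prove these estimates, and deduce (7), in the Appendix.

### 3.4 Proof of (9)

Cut each increasing stretch at the points where $s=1$, and each decreasing stretch at the points where $s=-1$. Call the resulting closed intervals *cells*. We describe the increasing case, the other being obtained by changing signs.

At an interior point of a cell we have $s_x<1$, so $g_{x+1}\le g_x$ and $\Delta^2\Phi(x)\ge0$. Hence $\Phi$ is convex on the cell. Call a head in the interior of such a cell a *wrong end*. In a decreasing stretch the wrong ends are the interior tails. Let $d(x)\le D(x)$ be the distance from $x$ to the boundary of its cell, and put

$$B=\sum_{\text{wrong ends}}\omega\,d(x).$$

*Bounding $B$ by $T$.* Consider a wrong end $x$ of an arc of length $\ell$, and write $d=d(x)$ and $q=\ell\wedge d$. If $\ell\le d$, convexity places the slope of $\Phi$ along the arc between its slopes over $[x-d,x]$ and $[x,x+d]$. Therefore $(1-\rho)/\sqrt\ell\le2/\sqrt d$. In all cases $d\le Cq$.

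At any head, comparison with the value of $R$ at the tail gives, for $1\le q\le\ell$,

$$R(x+q)+R(x-q)-2R(x)\le\sqrt{\ell+q}+\sqrt{\ell-q}-2\sqrt\ell\le-\frac{q^2}{4\ell^{3/2}}.\tag{15}$$

Let $H=C_\rho K^2$ and let $\varepsilon$ be the right side of (8). If $D(x)\le Hq$, then $(x-q,x]$ and $(x,x+q]$ are $H$-near to $\Lambda$. As $\Phi$ is convex, the left side of (15) is then at least $-2\varepsilon\sqrt q$, so $q\le4\varepsilon^{2/3}\ell$. If $D(x)>Hq$, then $q\le H^{-1/2}\sqrt{D(x)(\ell\wedge D(x))}$. Summing and using (13) and (14), we obtain, for $C_\rho$ large enough,

$$B\le C\big(\varepsilon^{2/3}M+H^{-1/2}S\big)\le T/(8K).\tag{16}$$

*Bounding $T$ by $B$.* On a cell $[a,b]$ of an increasing stretch put

$$v(x)=\sum\omega\,\frac{\big((x\wedge x')-a\big)\big(b-(x\vee x')\big)}{b-a},$$

where the sum is over the wrong ends $x'$ in the cell. This function is concave, vanishes at $a$ and $b$, and is bounded by the contribution of the cell to $B$. Its second difference is minus the weight of the heads, so $s+v$ is concave on the cell.

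The function $s^*=\min(s+v,1)$ is concave on each cell and takes its maximal value 1 at every cut. It is therefore concave on the whole stretch. The symmetric construction makes it convex on decreasing stretches. It agrees with $s$ on $\Lambda$, and $|s^*|\le1$, $|s^*-s|\le B$.

A function which is alternately concave and convex on $K-1$ consecutive intervals consists of at most $K$ monotone pieces. So the total variation of $s^*$ is at most $2K$. On a cell, $s=s^*+(s+v-1)_+-v$, and both $(s+v-1)_+$ and $v$ are unimodal with values in $[0,\max v]$. Hence

$$T\le2K+4B.$$

*Conclusion.* Together with (16) and $K\ge2$, this gives $B\le1/3$. Thus $s^*$ has the sign of $s$ wherever $|s|=1$. If $g$ is not constant, $s^*$ alternates in sign at $\kappa(g)+1$ points and vanishes at $0$ and $n$. It then has at least $\kappa(g)+2$ monotone pieces, so $\kappa(g)+2\le K$. This is (9).

## 4. Spurious local extremes

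### 4.1 The dyadic scheme

For their computations Davies, Kovac and Meise restrict (2) to the dyadic intervals $(j2^k,(j+1)2^k]$, $k\ge0$. Denote the resulting region by $\mathcal A_n^{\rm d}$. This restriction destroys consistency.

*There is a fixed step function $f$ such that, under (1) with $\tau>2$ and as $n\to\infty$ through powers of two,*

$$P\big(\kappa(g)\ge\kappa(f)+2\text{ for every minimizer $g$ of $TV$ in }\mathcal A_n^{\rm d}\big)\longrightarrow1.\tag{17}$$

### 4.2 Many peaks

With all intervals, some restriction on $\kappa(f)$ is needed in (10).

*For $\tau>2$ there are functions $f^{(n)}$ with $\kappa(f^{(n)})=O((\log n)^5)$ such that, under (1) with $f=f^{(n)}$ and as $n\to\infty$ through powers of two,*

$$P\big(\kappa(g)\ge\kappa(f^{(n)})+2\text{ for every minimizer $g$ of $TV$ in }\mathcal A_n\big)\longrightarrow1.\tag{18}$$

Both examples are combs interrupted by a flat step. Lowering the teeth saves so much total variation that it pays to put a peak on the step, if this frees a long interval. The exponent of $\log n$ at which honesty is lost thus lies between $1/7$ and $5$. We have not determined it.

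## 5. Convexity and concavity

In the absence of noise both procedures respect shape. *For any $y$ and $\gamma>0$, if $g_0$ minimizes $TV$ and $g_1$ minimizes $TV_1$ in $\mathcal A_n(\gamma)$, then*

$$\kappa(g_0)\le\kappa(y),\qquad\iota(g_1)\le\iota(y).\tag{19}$$

The second property, unlike the first, does not survive Gaussian noise even for a fixed function. Let

$$f(t)=\big(\min(t,2/3)-1/3\big)_+^2.\tag{20}$$

This function is convex on $[0,2/3]$ and constant afterwards, so $\iota(f)=1$ for large $n$. *Under (1) with this $f$, for every $\tau>2$,*

$$\liminf_{n\to\infty}P\big(\iota(g)\ge2\text{ for every minimizer $g$ of $TV_1$ in }\mathcal A_n\big)\ge2/3.\tag{21}$$

The largest slope of $g$ is limited by the constraint on an interval ending near the corner at $2/3$. Noise can move the end of this interval slightly beyond the corner. A small overshoot of $g$ then relaxes the constraint, and if it is undone slowly it costs less than it saves. The example uses the corner, and we make no claim about smooth functions with non-degenerate points of inflection.

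## 6. Appendix

### 6.1 Proofs of Section 3

We borrow a scheme from elliptic regularity theory: an inequality of Caccioppoli type is summed over a Whitney decomposition, and the error term is absorbed. Write $\Omega^{+w}$ for the set of integers within distance $w$ of $\Omega$, and

$$E_\lambda(\Omega)=\sum\nolimits_\Omega\omega\sqrt{\ell\wedge\lambda}.$$

Throughout, $w$ and $\lambda$ are positive integers.

#### 6.1.1 Three inequalities

*A test function.* For every finite interval $W$ and every $w$ there is a 4-Hölder function $V$, vanishing at distance $w$ or more from $W$, such that

$$V[\alpha]\ge0\ \text{ for all arcs},\qquad V[\alpha]\ge\tfrac12\sqrt{\ell_\alpha\wedge w}\ \text{ if $\alpha$ has an end in }W.\tag{22}$$

In particular $E_w(W)\le4\mu(V)$.

To construct it, let $F$ be the set of integers at distance at least $w$ from $W$, and take the extensions of McShane (1934),

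$$U(x)=\min_{p\in F}\big\{R(p)+\sqrt{|x-p|}\big\},\qquad L(x)=\max_{p\in F}\big\{R(p)-\sqrt{|x-p|}\big\}.$$

They are 1-Hölder and equal $R$ on $F$. For $V=2R-U-L$ we have

$$V[\alpha]=(\sqrt\ell-U[\alpha])+(\sqrt\ell-L[\alpha]),$$

and both terms are non-negative. If the tail lies in $W$, using the point $p$ which attains $U(\alpha^-)$ gives $U[\alpha]\le\sqrt{w+\ell}-\sqrt w$. If the head lies in $W$, the same bound holds for $L[\alpha]$. Finally $\sqrt\ell+\sqrt w-\sqrt{w+\ell}\ge(2-\sqrt2)\sqrt{\ell\wedge w}$, which proves (22).

*Interpolation.* Let $V$ be 4-Hölder, and let $\Omega$ contain every block $[j\lambda,(j+1)\lambda]$ on which $V$ is not constant. Then

$$\mu(V)\le4\lambda^{-1/2}T(\Omega)+8E_\lambda(\Omega),\tag{23}$$

and the last term may be omitted if $\lambda=1$.

Indeed, let $V_\lambda$ interpolate $V$ linearly between multiples of $\lambda$. Its slopes are bounded by $4\lambda^{-1/2}$, so (12) bounds $\mu(V_\lambda)$ by the first term. The difference $V-V_\lambda$ vanishes outside $\Omega$, and its increment along an arc is at most $8\sqrt{\ell\wedge\lambda}$. For $\lambda=1$ the difference is zero.

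*Short arcs.* Let $X\subset[0,n]\setminus\Lambda$ be an interval containing $\Omega^{+2\lambda}$. Then

$$E_\lambda(\Omega)\le C\lambda^{-1/2}\sum\nolimits_X\omega\,(\ell\wedge\lambda)+C|X|\lambda^{-3/2}T(X).\tag{24}$$

We may assume that $X$ lies in an increasing stretch. Put $u=\max_Xs-s$, so that $0\le u\le T(X)$ on $X$. Where $u>0$ we have $s<1$, and hence $u\,\Delta^2\Phi\ge0$ on $X$.

Let $p$ be a multiple of $\lambda$ at distance less than $\lambda$ from $\Omega$. Put

$$P=[p-\lambda,p+\lambda]\subset X,\qquad\chi(x)=(1-|x-p|/\lambda)_+,\qquad\Psi=\Phi-\Phi(p).$$

Then $\Delta^2(\chi u)=-\chi\Delta^2s+\zeta$, where

$$\zeta(x)=u(x)\Delta^2\chi(x)+\sum_{\pm}\big(u(x\pm1)-u(x)\big)\big(\chi(x\pm1)-\chi(x)\big).$$

The function $\zeta$ is supported in $P$ and $\sum|\zeta|\le6T(X)/\lambda$. Summation by parts gives

$$0\le\sum\chi u\,\Delta^2\Psi=-\mu(\chi\Psi)+\sum\Psi\zeta.$$

As $|\Psi|\le2\sqrt\lambda$ on $P$, we get $\mu(\chi\Psi)\le12\lambda^{-1/2}T(X)$.

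Only arcs with an end in $P$ contribute to $\mu(\chi\Psi)$. For such an arc let $\chi_\alpha$ and $\Psi_\alpha$ be the averages over its two ends. If $\ell\le\lambda$, we use

$$(\chi\Psi)[\alpha]=\chi_\alpha\Phi[\alpha]+\Psi_\alpha\,\chi[\alpha],\qquad|\Psi_\alpha|\le3\sqrt\lambda,\qquad|\chi[\alpha]|\le\ell/\lambda.$$

If $\ell>\lambda$, we use $|\chi\Psi|\le2\sqrt\lambda$. In both cases

$$(\chi\Psi)[\alpha]\ge(1-\rho)\chi_\alpha\sqrt{\ell\wedge\lambda}-5\lambda^{-1/2}(\ell\wedge\lambda).$$

Now sum over the arcs and over $p$. The functions $\chi$ add up to one on $\Omega$, there are at most $2|X|/\lambda$ of them, and each point lies in at most three of the sets $P$. This proves (24).

#### 6.1.2 Proof of (13)

If $D(x)<16$, apply (22) with $W=\{x\}$, $w=1$, and (23) with $\lambda=1$. This gives $S(\{x\})\le CT([x-1,x+1])$. Such points contribute at most $CT$ to $S$.

For $w=1,2,4,\dots$ call $W=(jw,(j+1)w]$ a *Whitney block* if it contains a point $x\in[0,n]$ with $16w\le D(x)<32w$. These blocks cover the remaining points of $[0,n]$. On $X=W^{+4w}$ we have $11w\le D\le37w$. Hence $X\subset[0,n]\setminus\Lambda$, each point belongs to a bounded number of the sets $X$, and

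$$S(W)\le C\sqrt w\,E_w(W),\qquad\sqrt w\,E_w(X)\le S(X).$$

For $\lambda\le w$, combine (22) with (23) and (24), taking $\Omega=W^{+2w}$. The result is

$$E_w(W)\le C\lambda^{-1/2}\sum\nolimits_X\omega\,(\ell\wedge\lambda)+Cw\lambda^{-3/2}T(X).$$

Let $J$ be a positive integer. If $w\ge2^J$, average this inequality over $\lambda=w/2,\dots,w/2^J$. Summing two geometric series shows that $\sum_\lambda\lambda^{-1/2}(\ell\wedge\lambda)\le C\sqrt{\ell\wedge w}$. Therefore

$$S(W)\le CJ^{-1}S(X)+C2^{3J/2}T(X),$$

with $C$ independent of $J$. If $w<2^J$, the same inequality follows from (22) and (23) with $\lambda=1$.

Summation over the blocks gives $S\le CJ^{-1}S+C2^{3J/2}T$. As $S$ is finite, choosing $J\ge2C$ proves (13).

#### 6.1.3 Proof of (14)

Arcs with $\ell\le D(\alpha^+)$ contribute at most $S$ to $M$. For $w=1,2,4,\dots$ and any block $W=(jw,(j+1)w]$, let $N(W)$ be the total weight of the other arcs which have their head in $W$ and satisfy $w\le\ell<2w$. It remains to bound the sum of $wN(W)$ over all $w$ and $W$. Suppose $N(W)>0$, so that $D<5w$ on $W^{+2w}$, and take $V$ from (22).

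If $w<2^{12}K^2$, then (23) with $\lambda=1$ gives $wN(W)\le CK\,T(W^{+2w})$. There are $O(\log K)$ such values of $w$, so these blocks contribute at most $C(K\log K)T$.

Otherwise put $\lambda=\lfloor w/(2^{12}K^2)\rfloor$. Let $A$ be the set of real numbers within $4\sqrt{2\lambda}$ of one of the values $V(p)$, $p\in\Lambda$. Its Lebesgue measure is at most $8K\sqrt{2\lambda}\le\sqrt w/4$. Define

$$\tilde V(x)=\int_0^{V(x)}1\{t\notin A\}\,dt.$$

This function is 4-Hölder and vanishes where $V$ does. Its increment is non-negative along every arc, and at least $\sqrt w/4$ along the arcs counted in $N(W)$. It is constant on $[p-2\lambda,p+2\lambda]$ for each $p\in\Lambda$. Hence (23) applies to $\tilde V$ with

$$\Omega=\{x\in W^{+2w}:D(x)>\lambda\}.$$

For this set $E_\lambda(\Omega)\le\lambda^{-1/2}S(\Omega)$, so

$$wN(W)\le C\sqrt{w/\lambda}\,\big(T(\Omega)+S(\Omega)\big)\le CK\big(T(\Omega)+S(\Omega)\big).$$

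A point $x$ lies in $\Omega$ only if $D(x)/5<w<2^{13}K^2D(x)$. It therefore lies in $O(\log K)$ of these sets. Summing and using (13) proves (14).

#### 6.1.4 Proof of (7)

Let $J$ be a positive integer. Divide a Whitney block $W$ with $w\ge2^J$ into intervals $P$ of length $\lambda=w2^{-J}$. On each of them $|z(P)|\le2$.

Let $I$ be the interval of an arc. The $\ell^1$ distance on $P$ between $1_I$ and its mean over $P$ is at most $2(\ell\wedge\lambda)$, and it is zero unless the arc has an end in $P$. Consequently

$$T(W)\le2^{J+1}+2\sqrt\lambda\,E_w(W)\le2^{J+1}+2^{1-J/2}S(W).$$

For $w<2^J$ the same bound holds because $|z_i|\le2$.

There are at most $C\min(K,n/w)$ Whitney blocks of length $w$, and at most $32K$ points with $D<16$. Hence

$$T\le C2^JK\log(2n/K)+C2^{-J/2}S.$$

By (13) the last term can be absorbed if $J$ is large. Each local extreme of $g$ requires a passage of $s$ between $-1$ and $1$, so $2\kappa(g)\le T$. This proves (7).

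### 6.2 Proofs of Section 4

Here and in the proof of (21) all vectors are divided by $\gamma_n$, so that the threshold is one and $e=Z/\sqrt{\tau\log n}$. We fix $\rho\in(\sqrt{2/\tau},1)$ and work on the event $\|e\|\le\rho$.

#### 6.2.1 Combs

Let $N$ be a power of two and divide $(0,n]$ into $N$ equal blocks. Let $Q$ be an interior interval consisting of whole blocks. Split each block outside $Q$ into a *tooth* $P_j$ followed by a *notch* $O_j$ of length $k$, a power of two. Put $f=2c$ on the teeth, $f=0$ on the notches and $f=c$ on $Q$. Define

$$\mathcal L(v)=2\sum_j\bar v(P_j)-2\sum_j\bar v(O_j)-\bar v(P_{\rm first})+\bar v(O_{\rm last}).$$

This is an alternating sum of differences of successive means, so $TV(v)\ge\mathcal L(v)$ for all $v$.

Suppose that $g'$ is feasible, is constant on each tooth and notch, and jumps in the same direction as $f$ wherever $f$ jumps. Then $TV(g')\le\mathcal L(g')+2TV(g';Q)$, where $TV(g';Q)$ is the variation within $Q$.

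Let $g$ be a minimizer, and put $r=y-g$, $r'=y-g'$ and $v=g-g'$. Then $\mathcal L(v)\le2TV(g';Q)$. Blocks and notches are dyadic, so in either scheme

$$|v(O_j)|\le2\sqrt k,\qquad|v(P_j)|\le4\sqrt{n/N},\qquad\bar v(O_j)\le\bar r'(O_j)+k^{-1/2},$$

the last bound being non-negative. These inequalities bound $v(Q^c)$ from above. Since $r(Q)=r((0,n])-r'(Q^c)+v(Q^c)$, we obtain

$$r(Q)\le\sqrt n-r'(Q^c)+\frac nN\Big\{TV(g';Q)+\sum_j\big(\bar r'(O_j)+k^{-1/2}\big)\Big\}+2\sqrt{\frac nN}+2N\sqrt k.\tag{25}$$

#### 6.2.2 Proof of (17)

Let $N\ge16$ be fixed, $k=n/N^4$ and $c=1/\gamma_n$. In the original units $f$ is then a fixed step function. Take $Q=Q_1\cup Q_2$, where $Q_1=(7n/16,n/2]$ and $Q_2=(n/2,5n/8]$. Define $r^*$ by the following table.

| $i/n$ | $(0,\frac14]$ | $(\frac14,\frac38]$ | $(\frac38,\frac7{16}]$ | $(\frac7{16},\frac12]$ | $(\frac12,\frac58]$ | $(\frac58,\frac34]$ | $(\frac34,1]$ |
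|---|---|---|---|---|---|---|---|
| $\sqrt n\,r^*_i$ | $2$ | $0$ | $4$ | $-4$ | $-\sqrt8$ | $\sqrt8$ | $2$ |

Direct inspection shows that $r^*$ satisfies the dyadic constraints, and that $r^*(I)\ge0$ for dyadic $I\not\subset Q$. Moreover

$$r^*(Q^c)=\sqrt n+\sqrt{|Q_1|}+\sqrt{|Q_2|}.$$

Obtain $r^\circ$ by lowering $r^*$ to $-k^{-1/2}$ on the notches. This changes any sum by at most $2\sqrt n/N\le\sqrt{n/N}$, so the constraints on dyadic intervals of length at least $n/N$ still hold. A shorter dyadic interval outside $Q$ meets at most one notch, and its other entries are non-negative. Thus $r^\circ$ satisfies all the dyadic constraints.

Put $\eta=(\log n)^{-1/4}$ and $g'=f-(1-\eta)r^\circ$, so that $r'=e+(1-\eta)r^\circ$. Since $|r^\circ_i|\le N^2/\sqrt n$, the constraints hold for $|I|\le c_0n$ if $\rho+N^2\sqrt{c_0}\le1$. On longer intervals (4) gives $|e(I)|\le\eta\sqrt{|I|}$ with probability tending to one. Then $g'$ is feasible, and $TV(g';Q)\le4/\sqrt n$.

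By (25), with probability tending to one every minimizer satisfies

$$r(Q)\le-\sqrt{|Q_1|}-\sqrt{|Q_2|}+C\sqrt{n/N},$$

where $C$ is absolute. Together with $r(Q_2)\ge-\sqrt{|Q_2|}$ this gives

$$\sqrt n\,\big(\bar g(Q_1)-\bar g(Q_2)\big)\ge4-\sqrt8-16CN^{-1/2}+o_P(1).$$

For a sufficiently large fixed $N$ this is positive with probability tending to one. The means of $g$ on the teeth, the notches, $Q_1$ and $Q_2$ are within $O(n^{-1/2})=o(c)$ of those of $f$. They therefore alternate throughout, which proves (17).

#### 6.2.3 Proof of (18)

Take $Q=(a,b]=(15n/32,17n/32]$, $k=1$ and $c=5$. Every feasible function is pointwise within 2 of $f$, so it jumps in the same direction wherever $f$ jumps. It suffices to show that no minimizer is non-decreasing on $Q$.

Choose powers of two $N\asymp(\log n)^5$ and $N'\asymp(\log n)^2$, and put $\eta=(\log n)^{-5/4}$. Let $\sqrt n\,r^*$ equal $-4$ on $Q$ and $4/3$ elsewhere. Then $r^*(Q^c)=5\sqrt n/4$ and $\|r^*\|=1$. By concavity of the square root, the latter need only be checked on intervals which are unions of the three pieces.

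Let $\tilde e$ be obtained by averaging $e$ over each of $N'$ equal blocks. By (4), with probability tending to one, $|e(I)|\le\Gamma$ on all subintervals of these blocks, where

$$\Gamma=C\sqrt{\frac{n\log N'}{N'\log n}}=o(\eta\sqrt n).$$

Then $|\tilde e_i|\le\Gamma N'/n$ and $|(e-\tilde e)(I)|\le4\Gamma$ for every $I$. Using the first bound when $|I|\le n/N'$ and the second otherwise, we also have $|(e-\tilde e)(I)|\le|e(I)|+o(\sqrt{|I|})$ uniformly in $I$. Treating $|I|\le c_0n$ and $|I|>c_0n$ separately, for a small fixed $c_0$, gives

$$\|e-\tilde e+(1-\eta)r^*\|\le1-\eta/2.$$

Let $r'$ equal this vector off the notches and $-1$ on them. The modification changes sums by at most $2N$, which is $o(\eta\sqrt{|I|})$ when $|I|\ge n/N$. A shorter interval contains at most one notch. If it contains one, then (5), applied to the set of notches, gives $|r'(I)|\le1+o(\sqrt{|I|})$. This suffices for $|I|\ge2$, and the notch itself meets its constraint with equality. So $g'=y-r'$ is feasible.

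The function $g'$ is constant on the teeth, and $TV(g';Q)\le2\Gamma N'^2/n$. Also $r'(Q^c)=(1-\eta)5\sqrt n/4+O(N)$. Hence (25) gives, for every minimizer,

$$r(Q)\le-\sqrt{|Q|}+2\eta\sqrt n.$$

Subtracting the constraint on $(a+x,b]$ yields $r((a,a+x])\le2\eta\sqrt n$ for $0<x<|Q|$. If $g$ is non-decreasing on $Q$, then

$$(f-g)((a,a+x])\ge\frac{x}{|Q|}(f-g)(Q)\ge-\frac{8x}{\sqrt n},$$

and so

$$\max_{0<x<|Q|}\big\{e((a,a+x])-8x/\sqrt n\big\}\le2\eta\sqrt n.$$

Multiply by $(\log n)/\sqrt n$. The right side tends to zero. By Brownian scaling the left side converges in law to $\sup_{t\ge0}\{\tau^{-1/2}\mathbb W(t)-8t\}$, where $\mathbb W$ is a standard Brownian motion. This supremum is positive almost surely, which proves (18).

### 6.3 Proofs of Section 5

#### 6.3.1 Proof of (19)

The first inequality is (9) with $f=y$.

For the second, write $g=g_1$ and assume that $g$ is not affine. The Kuhn–Tucker conditions provide $s_i\in[-1,1]$, equal to the sign of $\Delta^2g(i)$ at the kinks of $g$ and to zero outside $[2,n-1]$, such that $z=\Delta^2s$ is represented by arcs as in Section 3.3. Let $1\le x<n$. If $z_{x+1}<z_x$, then $x$ is a head, and (15) with $q=1$ gives $r_{x+1}<r_x$. Likewise $z_{x+1}>z_x$ implies $r_{x+1}>r_x$.

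A local maximum of the slope of $g$ lies between consecutive kinks $i<j$ with $s_i=1$ and $s_j=-1$. Here $z_i\le0\le z_j$. If $z$ were non-increasing on $[i,j]$, it would vanish there, and $s$ would be affine on $[i-1,j+1]$, contradicting $|s|\le1$. So $r$ increases somewhere on this piece, and there the slope of $y$ exceeds that of $g$. Local minima are symmetric.

Suppose the first kink $j$ has $s_j=1$. If $z$ were non-decreasing on $[1,j]$, then $z\le z_j\le0$ there, and $s_0=s_1=0$ would force $s_j\le0$. So somewhere on the first piece the slope of $y$ is below that of $g$. The other sign and the last piece are treated in the same way. The slopes of $y$ therefore change direction at least as often as those of $g$.

#### 6.3.2 Proof of (21)

Put

$$m=\lfloor2n/3\rfloor,\qquad h=(n^2\gamma_n)^{2/5},\qquad\xi=\xi_i=(i-m)/h,\qquad\delta=(\log n)^{-2}.$$

Note that $h/n$ tends to zero faster than any power of $\delta$. After division by $\gamma_n$ we have $f_i=h^{-5/2}(i-n/3)^2$ for $n/3\le i\le m$, and $f_i=f_n$ for $i>m$. Every affine function can be written as

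$$L_{\alpha,\beta}(i)=h^{-5/2}(i-n/3)^2-h^{-1/2}\{(\xi+\alpha)^2-\beta\}$$

with real $\alpha$ and $\beta$. Its slope is $2(m-n/3)h^{-5/2}-2\alpha h^{-3/2}$.

*The limiting problem.* For $\alpha>\sqrt\beta>0$ define on the real line

$$\phi_{\alpha,\beta}(\xi)=\{(\xi+\alpha)^2-\beta\}\,1\{-\alpha-\sqrt\beta\le\xi\le0\},\qquad\|\phi\|=\sup_J|J|^{-1/2}\Big|\int_J\phi\Big|,$$

the supremum being over real intervals. The function has a negative lobe followed by a positive lobe, and its norm is the larger of their norms. The norm of the first is proportional to $\beta^{5/4}$. That of the second is continuous and increases strictly from $0$ to $\infty$ with $\alpha$.

Choose $(\alpha_0,\beta_0)$ so that both norms equal one, and write $\phi_0=\phi_{\alpha_0,\beta_0}$. Decreasing $\alpha_0$ slightly, and then $\beta_0$ by much less, gives pairs arbitrarily near $(\alpha_0,\beta_0)$ with norm less than one.

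Call a non-degenerate interval $J$ *critical* if $|\int_J\phi_0|=\sqrt{|J|}$. Critical intervals of both signs exist. Differentiating with respect to the endpoints shows that the negative ones lie in the interior of the negative lobe. Since $\phi_0$ increases on the positive lobe, the positive ones have the form $[-u,0]$, with $\phi_0(-u)=1/(2\sqrt u)$. Strict convexity gives $u^{-1/2}<\{\phi_0(-u)+\phi_0(0)\}/2$. By compactness there is a $\nu$ with

$$\frac1{2\sqrt u}<\nu<\frac{\phi_0(0)}3\quad\text{for all critical }[-u,0].\tag{26}$$

*The event.* Define $X(m)=0$, and let $X(x)-X(x-1)$ equal $e_x+2\nu h^{-1/2}$ for $x\le m$ and $e_x-\nu h^{-1/2}$ for $x>m$. Let $G_n$ be the event that $\|e\|\le\rho$, that (5) holds with $\Lambda=\{m\}$ and $H=\log n$, and that

$$\max_{m\le x\le m+h}X(x)\ge\max_{0\le x\le m+\delta h}X(x)+\delta\sqrt h.\tag{27}$$

With $\theta=1/(\tau\log n)$, the process $X(m+\theta ht)/(\theta\sqrt h)$ is a two-sided Brownian motion sampled on a grid whose mesh tends to zero. Its drift is $-\nu t$ on the right and $-2\nu|t|$ on the left. The two suprema of the continuous process are independent exponential variables with rates $2\nu$ and $4\nu$. Since $\delta/\theta\to0$ and $1/\theta\to\infty$, we get $P(G_n)\to2/3$.

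We show that, for all large $n$, no minimizer has $\iota(g)\le1$ on $G_n$. Suppose otherwise, and argue along a sequence of counterexamples.

*Competitors.* For $(\alpha',\beta')$ near $(\alpha_0,\beta_0)$ let $g'=f$ where $\xi\le-\alpha'-\sqrt{\beta'}$, and elsewhere let

$$g'_i=\min\big\{L_{\alpha',\beta'}(i),\ f_n+h^{-1/2}\delta^2(1-\delta^2\xi)_+\big\}.$$

The minimum is attained by the line up to $m$, and by the second term from $m+O(h^2/n)=m+o(\delta h)$ onwards. The slopes of $g'$ rise from zero to that of the line, fall to $-\delta^4h^{-3/2}$ and return to zero. So $TV_1(g')$ is at most twice the slope of the line plus $2\delta^4h^{-3/2}$.

Suppose that $(\alpha',\beta')$ converges to a pair whose profile $\phi$ has norm at most one. Then $f-g'$ differs from $h^{-1/2}\phi(\xi)$ by a vector of norm $o(1)$, the overshoot contributing $O(\delta)$. Since $\|e\|\le\rho<1$, an interval on which $g'$ violates its constraint must have length of order $h$ and lie within $O(h)$ of $m$. On such intervals $e(I)=o(\sqrt{|I|})$ by (5). This has two consequences.

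(i) If $\|\phi\|<1$, then $g'\in\mathcal A_n$ for large $n$.

(ii) If $\phi=\phi_0$, any sequence of violated intervals has a subsequence which converges, in the coordinate $\xi$, to a critical interval of the same sign.

*The supposed minimizer.* We have $\|g-f\|\le2$. Take an interval of length of order $n$ on which $f$ is constant, and compare the means of $g$ over its two halves. This shows that $g$ has there a slope at most $Cn^{-3/2}$, a slope at least $-Cn^{-3/2}$, and a value at most $f+Cn^{-1/2}$. In the same way $g$ has a positive slope of order at least $1/(n\gamma_n)$ in $(n/3,m]$.

As $\iota(g)\le1$, the slopes of $g$ must first increase and then decrease, and the first and last are at most $Cn^{-3/2}$. Further, all slopes between $m$ and $5n/6$ are at least $-Cn^{-3/2}$. Using a value of $g$ in $(3n/4,5n/6]$, we obtain

$$g_i\le f_n+Cn^{-1/2},\qquad m\le i\le3n/4.\tag{28}$$

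Let $i_0$ be the index nearest to $\xi=-\alpha_0+\sqrt{\beta_0}$, the zero between the lobes. Let $L=L_{\alpha,\beta}$ be the line through $(i_0,g_{i_0})$ whose slope is the largest slope of $g$. Then $g\ge L$ to the left of $i_0$ and $g\le L$ to the right. Also $TV_1(g)$ is at least twice the slope of $L$ minus $Cn^{-3/2}$. For any competitor, therefore,

$$TV_1(g')-TV_1(g)\le h^{-3/2}\{4(\alpha-\alpha')+3\delta^4\}.\tag{29}$$

By (i) and the minimality of $g$, $\liminf\alpha\ge\alpha_0$. Consider $h^{1/2}(L_{\alpha_0,\beta_0}-L)$ as an affine function of $\xi$. Its slope is $2(\alpha-\alpha_0)\ge-o(1)$. The constraints on $g$ show that its mean is at least $-o(1)$ on a negative critical interval, and at most $o(1)$ on a positive one, which lies further to the right. Hence it tends to zero, and $(\alpha,\beta)\to(\alpha_0,\beta_0)$.

*An improvement.* Take the competitor $g'$ built on the line

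$$L'=L-2\delta^4h^{-1/2}\big(\xi+\alpha_0+\sqrt{\beta_0}\big).$$

Here $\alpha'=\alpha+\delta^4$ and $\beta'\to\beta_0$. By (29), $TV_1(g')<TV_1(g)$, so $g'$ must violate the constraint on some interval $I=(a,b]$. By (ii) we may assume that $I$ converges to a critical interval of the same sign.

If the sign is negative, then $g'=L'\le L\le g$ on $I$. So $(y-g')(I)\ge(y-g)(I)\ge-\sqrt{|I|}$, and there is no violation.

If the sign is positive, then $a>i_0$ and $b=m+o(h)$, and $1/(2\sqrt{b-a})\le\nu h^{-1/2}$ by (26). Put $\hat g=\min(L,f_n+Cn^{-1/2})$, with $C$ from (28). Then $g\le\hat g$ on $(a,m+h]$, so

$$(y-\hat g)((a,x])\le\sqrt{x-a},\qquad a<x\le m+h.\tag{30}$$

Moreover $g'\ge\hat g-C\delta^4h^{-1/2}$ on $I$. There are two cases.

Suppose $b>m+\delta h$. For $\delta/2\le\xi\le\delta$ we have $g'\ge\hat g+\delta^2h^{-1/2}/2$. This gain, of order $\delta^3\sqrt h$ in the sum, exceeds the loss $O(\delta^4\sqrt h)$. So $g'(I)\ge\hat g(I)$, and (30) excludes a violation.

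Suppose $b\le m+\delta h$. Let $x>b$ attain the maximum on the left of (27). By (26), $f-\hat g\ge3\nu h^{-1/2}$ on $(b,m]$, while $f-\hat g\ge-Cn^{-1/2}$ beyond $m$. Hence

$$\begin{aligned}(y-\hat g)((b,x])&\ge\nu h^{-1/2}(x-b)+X(x)-X(b)-Chn^{-1/2}\\&\ge\sqrt{x-a}-\sqrt{b-a}+\delta\sqrt h/2.\end{aligned}$$

Subtracting this from (30) gives $(y-\hat g)(I)\le\sqrt{|I|}-\delta\sqrt h/2$. This slack exceeds the loss $O(\delta^4\sqrt h)$, so again there is no violation.

Every case leads to a contradiction, which proves (21).
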